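# Verifying ReLU Networks Across Fixed-Point Formats of Barely Superlinear Word Length Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rational ReLU networks that are evaluated in fixed-point arithmetic with $b$ bits, $f$ of them fractional, and verified against linear specifications. Alsmann, Lange and Sälzer argue that such specifications keep verification in NP even when the format $(b,f)$ is written in binary. We show where this insensitivity to the format ends. For every bound $\beta$ that is superlinear and at most quadratic, it is undecidable whether a network is safe in all formats with $b\le\beta(f)$, and also whether it is safe in at least one of them. This holds for the standard rounding and overflow modes, and for networks of constant depth with weights in $\{0,\pm1,\frac12,\frac13\}$ whose inputs are constrained only in sign. The lower threshold is sharp: both questions are decidable for linear bounds $b\le cf$. For a single format given in binary, we show that verification is at least as hard as computing a given bit of an integer matrix power with binary exponent. The small-witness argument for membership in NP fails in this setting, and we leave membership open.

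## 1 Introduction

A feedforward neural network (FNN) is usually designed over the rationals and deployed in a finite arithmetic. A safety guarantee has to survive this step, which is called *quantisation*. Adding bits is no automatic remedy, since safety is not monotone in the bit-width [Giacobbe et al., 2020]. One would therefore like to verify a network once for a whole family of number formats, or at least to find one format in which it is safe.

The underlying decision problem is *reachability*: is there an admissible input that leads to a forbidden output? For ReLU networks over the rationals and linear specifications, it is NP-complete [Katz et al., 2017; Sälzer and Lange, 2021]. With fixed-point arithmetic, binary-encoded widths and bit-vector specifications, it is PSPACE-hard [Henzinger et al., 2021].

Alsmann et al. [2026] attribute this increase to the specification language. They consider *dynamically quantised* FNN, where a rational network and a format are supplied separately, for instance because the network is shipped with a recommended bit-width. Their Theorem 6 states that reachability for linear specifications remains NP-complete. The reason they give is that linear programs have small solutions, so that a wide format never forces a large witness.

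We show that the format has far more influence than this suggests. Let $b$ be the word length and $f$ the number of fractional bits.

1. Let $\beta(f)/f\to\infty$ and $\beta(f)=O(f^2)$. Among the formats with $b\le\beta(f)$, both the existence of an unsafe format and the existence of a safe format are undecidable (Theorem 3). No computable function of the instance size bounds the shortest safe word length in this family.
2. Both questions are decidable for $\beta(f)=cf$. They are also decidable for $\beta(f)=f^2$ if all parameters are dyadic (Theorem 8). So superlinear growth is needed, and so is a weight such as $\frac13$.
3. For one format given in binary, an NP upper bound would put the bits and signs of integer matrix powers into $\mathrm{NP}\cap\mathrm{coNP}$ (Theorem 9).

Two effects of quantisation are responsible. The error in the quantised weight $\frac13$ lets a network multiply by $2^f$, and an overflow reveals $2^b$. With both, a network can inspect the ternary digits of $2^f-1$ and of its square, up to a position proportional to $b/f$. These digits can encode a solution of any Diophantine equation, although the network never multiplies two unknowns.

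The closest logical theory is Presburger arithmetic with multiplication by one parameter $t$. It is decidable [Bogart et al., 2017], and its existential fragment is NP-complete [Mansutti and Starchak, 2025]. Our reduction needs only one further constant, a power of $t$. It uses two classical ideas: the identity behind Montgomery reduction [Montgomery, 1985], and the packing of many unknowns into the digits of one, cf. [Jones, 1982]. The decidability proof uses the base-$t$ expansion method of Chen et al. [2012].

Section 2 fixes the arithmetic, and Section 3 defines the decision problems. Section 4 shows what a network can learn about its format. Section 5 treats families of formats and Section 6 a single format. Section 7 collects the results and open questions.

## 2 Preliminaries

**Numbers.** We write $\{z\}=z-\lfloor z\rfloor$ for the fractional part and $X\mathbin{\dot-}Y=\max(0,X-Y)$ for the truncated difference. A rational is *dyadic* if its denominator is a power of two. Polynomials are given by the list of all their coefficients, in binary.

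**Fixed-point arithmetic.** A *format* is a pair $(b,f)$ with $f\ge5$ and $b\ge f+5$. The two constants exclude formats that are too narrow for our gadgets. The representable numbers are $X/2^f$ for integers $-2^{b-1}\le X<2^{b-1}$. We call $X$ the *code* of the number and put
$$T=2^f,\qquad S=2^{b-5}.$$
Thus $32\le T\le S$, and the largest code is $16S-1$.

The *rounding mode* $r\colon\mathbb Q\to\mathbb Z$ rounds down, up, towards zero, or to nearest (with ties to even, upwards or away from zero). The *overflow mode* $o$ maps integers to codes by saturation or by wrap-around. A rational $w$ is quantised to the code $o(r(wT))$. The sum of codes $X,Y$ is $o(X+Y)$, and their product is $o(r(XY/T))$. We fix any one rounding mode and any one overflow mode.

**Networks and specifications.** An FNN $N$ has rational weights and biases and applies $\mathrm{relu}(z)=\max(0,z)$ in every layer. An *instance* $(N,L_1,L_2)$ adds two conjunctions of strict or non-strict rational linear constraints, on the inputs and on the outputs respectively. In a given format, all parameters are quantised and all operations are carried out as above, with sums taken in a fixed order. The instance is *unsafe* in the format if some representable input satisfies $L_1$ and yields an output satisfying $L_2$. Otherwise it is *safe*.

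An instance is *simple* if:

- its weights lie in $\{0,\pm1,\frac12,\frac13\}$ and its biases in $\{0,1\}$;
- its depth is at most an absolute constant, fixed by the proof of Lemma 1;
- $L_1$ says that all inputs are non-negative and the first is positive, and $L_2$ says that all outputs are zero;
- it is safe in exact rational arithmetic.

**Diophantine systems.** It is undecidable whether an integer polynomial has a zero over $\mathbb N$ [Matiyasevich, 1970]. We use the following normal form. A *digit system* has unknowns $\boldsymbol d=(d_0,\dots,d_{k-1})\in\mathbb N^k$ and finitely many equations
$$\Lambda(\boldsymbol d,\boldsymbol e,1)=0,\qquad\text{where } e_j=\sum_{i=0}^{j}d_id_{j-i}\quad(0\le j<k)$$
and each $\Lambda$ is an integer linear form.

Solvability of digit systems is undecidable. Indeed, naming intermediate results and using $2uv=(u+v)^2-u^2-v^2$ turns a polynomial equation into a system that is linear in some unknowns $v_1,\dots,v_m\in\mathbb N$ and their squares. Put $k=2^{m+1}+1$ and add the equations $d_j=0$ for all $j\notin\{2^1,\dots,2^m\}$. Then $e_{2^{i+1}}=d_{2^i}^2$, so we can replace $v_i$ by $d_{2^i}$ and $v_i^2$ by $e_{2^{i+1}}$.

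## 3 Verifying FNN Across Formats: Overview

The first problem is the fixed-point case of $\mathrm{Reach}(\mathcal F,\mathrm{LP})$ from [Alsmann et al., 2026].

**Reach(Fix, LP):** given an instance and a format in binary, decide whether the instance is unsafe in that format.

If the target hardware is not known in advance, the format ranges over a family. For $\beta\colon\mathbb N\to\mathbb N$, a *$\beta$-format* is a format with $b\le\beta(f)$. The next problem is the complement of verifying the network for the whole family.

**Unsafe($\beta$):** given an instance, decide whether it is unsafe in some $\beta$-format.

Whoever recommends a bit-width faces the dual question.

**Safe($\beta$):** given an instance, decide whether it is safe in some $\beta$-format.

In all three problems, one format is used throughout the network.

## 4 Expressing Properties of the Format

We proceed in two steps. First we simulate a small logic, and then we use it to compute remainders.

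A *format formula* is an existentially quantified combination, by $\wedge$ and $\vee$, of atoms
$$X=1,\quad X=T,\quad X=S,\quad X+Y=Z,\quad X<Y,\quad Y=T\cdot X.$$
Its variables range over $\{0,\dots,S\}$, so its truth depends only on the format.

**Lemma 1.** *From a format formula one can compute, in polynomial time, a simple instance that is unsafe in exactly the formats in which the formula is true.*

*Proof.* We identify values with their codes. All values are non-negative, by $L_1$ and the ReLU activations. Each node performs one operation: a copy, the constant $T$ (bias $1$), a sum of two values, a truncated difference, or a multiplication by $\frac12$ or $\frac13$. The order of summation is therefore irrelevant. Copies carry values across layers and supply two predecessors for $X+X$.

Copies and truncated differences are always exact, and sums are exact unless they overflow. Hence the following are always exact:
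$$\min(X,Y)=X\mathbin{\dot-}(X\mathbin{\dot-}Y),\quad \max(X,Y)=Y+(X\mathbin{\dot-}Y),\quad |X-Y|=(X\mathbin{\dot-}Y)+(Y\mathbin{\dot-}X).$$
To *require* $X\le Y$ means to make $X\mathbin{\dot-}Y$ an output. An equality is required as two inequalities.

*The constant $1$.* Let $U$ be the first input, so $U\ge1$. For another input $G$, compute $G'=r(G/2)$ and require $U\le|(G\mathbin{\dot-}G')-G'|$. The right-hand side is $0$ for even $G$ and $1$ for odd $G$. So the requirement can be met exactly when $U=1$.

*The constant $S$.* For an input $M$, require that the node computing $M+U$ has value at most $M$. This fails if the sum does not overflow, and it holds if $M$ is the largest code. So $M=16S-1\ge511$. In exact arithmetic this requirement contradicts $U>0$, so the instance is safe there.

For an input $S'$, compute $M\mathbin{\dot-}15S'$ by fifteen truncated subtractions, and require that it equals $S'\mathbin{\dot-}U$. This fails for $S'\le1$. Otherwise it says $M-15S'=S'-1$, that is, $S'=S$.

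Every variable of the formula becomes an input that is required to be at most $S$. The same goes for the auxiliary inputs $Q,Z$ below.

*Multiplication.* The weight $\frac13$ has a code $W$ with $3W=T+\delta$ and $\delta\in\{\pm1,\pm2\}$. Put $T'=T/|\delta|$, which is a multiple of $16$. For $0\le Y\le3S$, multiply $Y+Y+Y$ by this weight and take the distance to $Y$. No overflow occurs, and the result is
$$\Delta(Y)=\bigl|\,r(Y+\delta Y/T)-Y\,\bigr|.$$
If $T'$ divides $Y$, then $\Delta(Y)=Y/T'$.

Define the *breakpoints* to be $T'\mathbb Z$ for the three directed rounding modes and $T'/2+T'\mathbb Z$ for rounding to nearest. Away from the breakpoints, $\Delta(Y)$ is $Y/T'$ rounded down, up or to nearest, where the choice does not depend on $Y$. So $\Delta$ is constant between consecutive breakpoints and grows by one across each. Call $Z\ge0$ a *step* if $\Delta(Z)<\Delta(Z+2)$. If $Z$ is a step, then $[Z,Z+2]$ contains a breakpoint. If $Z+1$ is a breakpoint, then $Z$ is a step.

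We claim that, for $X,Y\le S$, we have $Y=T'X$ if and only if there are $Q,Z\le S$ such that
$$Y=4Q,\qquad Z\text{ and }Z+Y\text{ are steps},\qquad \Delta(Y)=X.\tag{1}$$
If $Y=T'X$, take $Q=Y/4$ and let $Z+1$ be the least positive breakpoint. Conversely, the two steps put $Y$ within distance $2$ of a multiple of $T'$. Both numbers are multiples of $4$, so they coincide, and $X=\Delta(Y)=Y/T'$.

Since $T$ is either $T'$ or $2T'$, we can replace the atom $Y=T\cdot X$ by
$$\exists Y'\colon\ Y'=T'X\ \wedge\ \bigl((T=T'\cdot1\wedge Y=Y')\vee(T=T'\cdot2\wedge Y=Y'+Y')\bigr).$$

*Connectives.* Each atom is now a constant number of inequalities $X\le Y$ between exactly computed nodes, possibly with auxiliary inputs of its own. Here $X<Y$ is written as $X+U\le Y$. Define the *defect* of an atom as the maximum of the corresponding values $X\mathbin{\dot-}Y$. The defect of a conjunction is the maximum of the defects of its two parts, and that of a disjunction is their minimum. The formula is true if and only if its defect can be made $0$, which we require.

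To keep the depth constant, we supply the defect of every subformula as a further input and require its defining equation. ∎

For the second step, let $T$ and $P$ be formal variables. A *residue* is an expression $h(T)P\bmod g(T)$ with $g,h\in\mathbb Z[T]$. We give it the value $0$ if $g(T)\le0$. A *condition* $\Psi(T,P)$ is a Boolean combination of inequalities
$$c_0(T)+\sum_i c_i(T)R_i\ge0,$$
where the $c_i$ are integer polynomials and the $R_i$ are residues.

**Lemma 2.** *From a condition $\Psi$ one can compute, in polynomial time, an integer $E\ge2$ and simple instances $I^+,I^-$ such that the following are equivalent for every format $(b,f)$:*

1. *$b\ge Ef$ and $\Psi(2^f,2^{b-Ef})$ holds;*
2. *$I^+$ is unsafe;*
3. *$I^-$ is safe.*

*Proof.* We first describe $\Psi$ and $\neg\Psi$ by existential formulas over $\mathbb N$ without negation. A residue $R$ is defined by
$$(g(T)\le0\wedge R=0)\ \vee\ \bigl(h(T)P=g(T)(Q^+-Q^-)+R\ \wedge\ R<g(T)\bigr)$$
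with fresh variables $Q^+,Q^-$. Push all negations into the inequalities, and move terms with negative coefficients to the other side. Evaluate both sides by additions, including doublings, and by multiplications by $T$, naming each intermediate result. The resulting formulas have polynomial size.

Let $\sigma$ be the size of $\Psi$, and let $P\ge1$. Each polynomial of $\Psi$ has value at most $T^{2\sigma}$, even with its coefficients replaced by their absolute values. We can choose $Q^+,Q^-,R\le T^{2\sigma}P$. Each side is a sum of at most $\sigma+3$ terms bounded by $T^{4\sigma}P$. Thus values up to $T^{E-1}P$ suffice, where $E=5\sigma+3$.

A format formula can define $2^b/T=32\cdot(S/T)$, which is at most $S$. After $E-1$ further divisions by $T$ with remainder, it obtains $P=\lfloor2^b/T^E\rfloor$. If $b<Ef$, then $P=0$. Otherwise $P=2^{b-Ef}$ and $T^{E-1}P\le S$, so all required values are in range. Apply Lemma 1 to $P\ge1\wedge\Psi$ to get $I^+$, and to $P=0\vee(P\ge1\wedge\neg\Psi)$ to get $I^-$. ∎

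## 5 Verifying FNN in Relation to a Family of Formats

Our main result applies, for example, to $\beta(f)=f^2$ and to $\beta(f)=f\log^*f$.

**Theorem 3.** *Let $\beta(f)/f\to\infty$ and $\beta(f)=O(f^2)$. Then $\mathrm{Unsafe}(\beta)$ and $\mathrm{Safe}(\beta)$ are undecidable, even for simple instances. For the positive instances of either problem, no computable function of the instance size bounds the least word length of a witnessing $\beta$-format.*

By Lemma 2, the task is to express a digit system as a condition. The following form of Montgomery's identity turns a remainder modulo a polynomial in $T$ into a remainder modulo a large power of $3$. For $l\ge1$, put
$$g_l=(3^lT)^4-1.$$

**Lemma 4.** *Let $T\ge2$, let $n$ be a positive multiple of $4$, and let $0\le h<T^3$ be an integer. Let $K$ be the unique integer in $[0,3^{nl})$ with $h+Kg_l\equiv0\pmod{3^{nl}}$. Then*
$$0\ \le\ \frac{hT^n\bmod g_l}{g_l}-\frac K{3^{nl}}\ <\ \frac1T.$$

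*Proof.* The integer $K$ exists and is unique because $g_l$ is coprime to $3$. The integer $R=(h+Kg_l)/3^{nl}$ lies in $[0,g_l)$ because $h<g_l$. Since $(3^lT)^n\equiv1\pmod{g_l}$, we have
$$R\equiv R\cdot3^{nl}T^n\equiv hT^n\pmod{g_l}.$$
So $R=hT^n\bmod g_l$, and the difference in the statement equals $h/(3^{nl}g_l)$. This is less than $1/T$ because $g_l\ge T^4$. ∎

Fix an integer $c\ge1$ with $\beta(f)\le cf^2$ for all $f\ge5$. Let $\Sigma$ be a digit system with $k$ unknowns. Let $\kappa\ge1$ bound the sum of the absolute coefficients of each of its forms $\Lambda$. Put $s=9k$ and $J=2s$, and choose a multiple $D$ of $4$ with
$$D\ge cJ,\qquad 3^D\ge4\kappa(k+2).$$
We abbreviate $x=T-1$ and $V=2^JT$. The first three parts of our condition are
$$P\bmod(T^D-1)=1,\tag{C1}$$
$$T\cdot\bigl(P\bmod(V^D-1)\bigr)\ge V^D,\tag{C2}$$
$$T\cdot(x^3P\bmod g_s)<g_s.\tag{C3}$$
The next lemma is the only place where the quadratic bound is needed.

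**Lemma 5.** *Let $T=2^f$ and $P=2^\pi$ with $f\ge5$ and $0\le\pi\le cf^2$. Then (C1)–(C3) hold if and only if there is a positive multiple $n$ of $D$ with*
$$P=T^n,\qquad T\ge4^{ns},\qquad 3^{ns}\mid x^3.\tag{2}$$

*Proof.* For $m\ge2$ we have $2^\pi\bmod(2^m-1)=2^{\pi\bmod m}$. So (C1) says that $\pi=nf$ for a multiple $n\ge0$ of $D$. Assume this. Then $n\le cf$.

If $n=0$, then (C2) reads $T\ge V^D$ and fails. Let $n>0$. We have $\pi=n(f+J)-nJ$ and $0<nJ\le cfJ<D(f+J)$. As $D$ divides $n$, it follows that
$$\pi\bmod D(f+J)=D(f+J)-nJ.$$
The residue in (C2) is therefore $V^D/2^{nJ}$, and (C2) says $T\ge2^{nJ}=4^{ns}$.

Assume this as well, and apply Lemma 4 with $h=x^3$ and $l=s$. If $3^{ns}\mid x^3$, then $K=0$ and (C3) holds. Otherwise $K/3^{ns}\ge3^{-ns}\ge1/T$, and (C3) fails. ∎

Under (2), residues give access to the ternary expansions of $x$ and $x^2$. Let $i\in\{0,1,2\}$ and $1\le l\le s$. Write $x^ig_l=x^i\bigl(81^l(x+1)^4-1\bigr)$ as a polynomial in $x$, and let $q_{i,l}$ consist of its terms of degree at most $2$. Define
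$$h_{i,l}=x^3-q_{i,l},\qquad \rho_{i,l}=\frac{h_{i,l}P\bmod g_l}{g_l}.$$
Every rational linear inequality between the $\rho_{i,l}$ becomes a condition once its positive denominators are cleared.

**Lemma 6.** *If (2) holds for a positive multiple $n$ of $D$, then $0\le\rho_{i,l}-\{x^i/3^{nl}\}<1/T$.*

*Proof.* The coefficients of $q_{i,l}$ are non-negative and sum to at most $11\cdot81^s$. Since $n\ge4$ and $s\ge9$, we have $x\ge256^s-1\ge11\cdot81^s$. Hence $0\le h_{i,l}\le x^3<T^3$. By construction, $h_{i,l}+x^ig_l$ is divisible by $x^3$, and so by $3^{nl}$. Lemma 4 therefore applies with $K=x^i\bmod3^{nl}$. ∎

Now put
$$\alpha=\rho_{0,2},\qquad\eta=\rho_{0,3},\qquad\xi_j=\rho_{1,\,3(k+j+1)},\qquad\zeta_j=\rho_{2,\,3(2k+j+1)}\qquad(0\le j<k).$$
The value $\eta$ will serve as a unit in which $\xi_j$ and $\zeta_j$ measure $d_j$ and $e_j$. The value $\alpha$ will keep the digits small enough to prevent carries. Let $\Psi_\Sigma$ be the conjunction of (C1)–(C3) and
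$$\xi_j\le\alpha\quad\text{for all }j<k,\tag{C4}$$
$$|\Lambda(\boldsymbol\xi,\boldsymbol\zeta,\eta)|\le\eta/2\quad\text{for all forms }\Lambda\text{ of }\Sigma.\tag{C5}$$

**Lemma 7.**

1. *If $\Psi_\Sigma(2^f,2^\pi)$ holds with $f\ge5$ and $0\le\pi\le cf^2$, then $\Sigma$ is solvable.*
2. *If $\Sigma$ is solvable, then there is an $n\ge1$ such that $\Psi_\Sigma(2^f,2^{nf})$ holds for infinitely many $f$.*

*Proof.* We first analyse (C4) and (C5), assuming (2) for a positive multiple $n$ of $D$. Put $A=3^n$ and $B=A^3$. Then $A\ge4\kappa(k+2)$ and $B/T\le1/A$. The divisibility in (2) is equivalent to $B^k\mid x$.

Let $X=x/B^k$. Let $d_0,\dots,d_{k-1}$ be the lowest base-$B$ digits of $X$, and define $\boldsymbol e$ from $\boldsymbol d$ as in Section 2. By Lemma 6, each left-hand side below exceeds its right-hand side by an amount in $[0,1/A)$:
$$B\alpha\approx A,\qquad B\eta\approx1,\qquad B\xi_j\approx B\{X/B^{j+1}\},\qquad B\zeta_j\approx B\{X^2/B^{j+1}\}.$$
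Moreover, $B\{X/B^{j+1}\}=d_j+\{X/B^j\}$. This gives our first observation.

**(a)** (C4) implies $d_j\le A$ for all $j<k$. Conversely, (C4) holds if $d_j\le A-2$ for all $j<k$.

Suppose that $d_j\le A$ for all $j<k$. Then $e_j\le kA^2<B$. Since $X^2\equiv\sum_{j<k}e_jB^j\pmod{B^k}$, the $e_j$ are the lowest base-$B$ digits of $X^2$. Thus $B\{X^2/B^{j+1}\}=e_j+\{X^2/B^j\}$.

The tails $\{X/B^j\}$ and $\{X^2/B^j\}$ vanish for $j=0$. For $0<j<k$ their leading digits are at most $kA^2$, so they are at most $(kA^2+1)/B\le(k+1)/A$. Hence $B\cdot(\boldsymbol\xi,\boldsymbol\zeta,\eta)$ differs from $(\boldsymbol d,\boldsymbol e,1)$ by at most $(k+2)/A\le1/(4\kappa)$ in each coordinate. Therefore
$$\bigl|B\Lambda(\boldsymbol\xi,\boldsymbol\zeta,\eta)-\Lambda(\boldsymbol d,\boldsymbol e,1)\bigr|\le\tfrac14,\qquad \tfrac12\le B\eta/2\le\tfrac58.$$
As $\Lambda(\boldsymbol d,\boldsymbol e,1)$ is an integer, we obtain the second observation.

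**(b)** If $d_j\le A$ for all $j<k$, then (C5) holds if and only if $\boldsymbol d$ solves $\Sigma$.

Claim 1 follows from Lemma 5, (a) and (b).

For Claim 2, let $\boldsymbol d$ be a solution. Choose a positive multiple $n$ of $D$ with $3^n\ge\max_jd_j+2$, and put $B=27^n$. The number $2$ is a primitive root modulo every power of $3$. So infinitely many $f$ satisfy
$$2^f\equiv1+B^k\sum_{j<k}d_jB^j\pmod{B^{2k}}.$$
For each such $f\ge2ns$, we have $nf\le cf^2$, and (2) holds with $T=2^f$ and $P=T^n$. The lowest digits of $X=(2^f-1)/B^k$ are the given $d_j$. Now Lemma 5, (a) and (b) give (C1)–(C5). ∎

*Proof (of Theorem 3).* Given $\Sigma$, apply Lemma 2 to $\Psi_\Sigma$ to obtain $E$, $I^+$ and $I^-$. Call a format *accepted* if it satisfies the three equivalent statements of that lemma.

If $\Sigma$ is unsolvable, then by Lemma 7 no format with $b\le cf^2$ is accepted. In particular, no $\beta$-format is accepted. If $\Sigma$ is solvable, then $((n+E)f,f)$ is accepted for one $n$ and infinitely many $f$. Since $\beta(f)/f\to\infty$, all but finitely many of these are $\beta$-formats. Thus
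$$\Sigma\text{ is solvable}\iff I^+\in\mathrm{Unsafe}(\beta)\iff I^-\in\mathrm{Safe}(\beta).$$

Finally, suppose the least word length had a computable bound. We could then decide $\Sigma$ by testing the finitely many formats within that bound that satisfy $b\le cf^2$. ∎

The proof also yields a statement that does not mention $\beta$: it is undecidable whether there is a ratio $m\in\mathbb N$ such that an instance is unsafe in infinitely many formats $(mf,f)$.

Neither superlinear growth nor the non-dyadic weight can be dropped from Theorem 3.

**Theorem 8.** *$\mathrm{Unsafe}(\beta)$ and $\mathrm{Safe}(\beta)$ are decidable*

1. *for $\beta(f)=cf$ with $c\in\mathbb N$, on all instances;*
2. *for $\beta(f)=f^2$, on instances whose parameters are all dyadic.*

In the first case, every code has boundedly many base-$T$ digits. In the second, the weights are represented exactly once there are enough integer and fractional bits. Either way, multiplication by $T$ can be eliminated. Appendix A gives the proof.

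## 6 Verifying FNN in Relation to a Single Format

We return to Reach(Fix, LP). The argument for membership in NP in [Alsmann et al., 2026, Theorem 6] guesses an input of polynomial size. It justifies the size by the linear program belonging to an activation pattern. However, that program does not describe rounding or overflow. In the instances of Lemma 1, every witness contains both $2^{-f}$ and the largest representable number. Its size is therefore exponential in the length of the binary description of the format.

These two numbers have short symbolic descriptions, so one might hope for an easy repair using other certificates. Any such repair has to cope with the following problem.

**MatPowBit:** given a square integer matrix $\boldsymbol A$, indices $p,q$, and $n,j\in\mathbb N$ in binary, decide whether $\lfloor(\boldsymbol A^n)_{p,q}/2^j\rfloor$ is odd.

For large enough $j$, this asks whether the entry is negative. Galby et al. [2015] study that sign problem in low dimensions. MatPowBit lies in the counting hierarchy, cf. [Allender et al., 2014]. We know of no proof that it lies in the polynomial hierarchy, even for the bits of $3^n$.

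**Theorem 9.** *MatPowBit and its complement both reduce to $\mathrm{Reach}(\mathrm{Fix},\mathrm{LP})$ by polynomial-time many-one reductions. The instance produced is simple and depends only on $\boldsymbol A,p,q$, so $n$ and $j$ affect only the format. In particular, if $\mathrm{Reach}(\mathrm{Fix},\mathrm{LP})\in\mathrm{NP}$, then $\mathrm{MatPowBit}\in\mathrm{NP}\cap\mathrm{coNP}$.*

*Proof.* We use the folklore method of reading a recurrence off the digits of its generating function. Put $u_i=(\boldsymbol A^i)_{p,q}$ and $w_i=2u_i+1$. Let $\lambda\ge2$ be the least integer such that all absolute row sums of $\boldsymbol A$ are at most $2^\lambda$. Then $|w_i|\le2^{\lambda(i+1)}$. For $T>2^\lambda$,
$$\sum_{i\ge0}w_iT^{-i-1}=2\bigl((T\boldsymbol I-\boldsymbol A)^{-1}\bigr)_{p,q}+\frac1{T-1}=\frac{h(T)}{g(T)},$$
where $g(T)=(T-1)\det(T\boldsymbol I-\boldsymbol A)>0$. The integer polynomials $g$ and $h$ can be computed in polynomial time. Let $\Psi$ be the condition
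$$2\cdot\bigl(h(T)P\bmod g(T)\bigr)\ge g(T),$$
which says that $\{Ph(T)/g(T)\}\ge\frac12$. Take $E,I^+,I^-$ from Lemma 2, and choose the format
$$f=\lambda(n+2)+j+2,\qquad b=(E+n+1)f-(j+2).$$
Both numbers have polynomially many digits, and $b\ge Ef$.

With $T=2^f$ and $P=2^{b-Ef}=T^{n+1}/2^{j+2}$, the terms with $i<n$ contribute integers to $Ph(T)/g(T)$. Hence
$$\frac{Ph(T)}{g(T)}\equiv\frac{w_n+\varepsilon}{2^{j+2}}\pmod1,\qquad|\varepsilon|\le\sum_{i\ge1}\frac{2^{\lambda(n+1+i)}}{T^i}\le\frac{2\cdot2^{\lambda(n+2)}}T\le\frac12.$$
We have $(w_n+\varepsilon)/2^{j+2}=(u_n+\theta)/2^{j+1}$ for some $0<\theta<1$. The fractional part of this number is at least $\frac12$ exactly when $\lfloor u_n/2^j\rfloor$ is odd. So $I^+$ gives the first reduction and $I^-$ the second. ∎

## 7 Outlook

The table summarises our results for fixed-point arithmetic and linear specifications.

| Formats | Instances | Result |
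|---|---|---|
| one, given in binary | simple | Reach is MatPowBit-hard (Thm. 9) |
| $b\le cf$ | all | Unsafe and Safe are decidable (Thm. 8) |
| $b\le f^2$ | dyadic | Unsafe and Safe are decidable (Thm. 8) |
| $b\le\beta(f)$, with $\beta$ superlinear and $O(f^2)$ | simple | Unsafe and Safe are undecidable (Thm. 3) |

Restricting the specification language to linear constraints is thus not enough to control dynamic quantisation. The lower bounds use an overflow, a weight that no binary format represents exactly, and specifications that are sensitive to the last bit.

Two questions remain open. First, Theorem 9 does not refute that Reach(Fix, LP) is in NP, and the exact complexity of that problem is unknown. Second, Theorem 3 does not cover bounds beyond $O(f^2)$ or the family of all formats. There, (C2) no longer certifies that $b/f$ is small compared to $f$, so a different argument would be needed.

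## A Omitted Proof from Section 5

We use Büchi's theorem, see [Bruyère et al., 1994]. From a first-order formula over $(\mathbb N,+)$ with a predicate for the powers of two, one can compute a finite automaton that accepts the binary expansions of its solutions, read in parallel. In particular, this theory is decidable. Throughout, $T=2^f$ and $H=2^{b-1}$.

**Lemma 10.** *From an instance one can compute an integer $C\ge1$ and a Boolean combination $\varphi$ of inequalities*
$$a_0(T)+a(T)H+\sum_ia_i(T)X_i\ge0,\qquad a_0,a,a_i\in\mathbb Z[T],$$
*which includes the bounds $|X_i|\le CH$ as conjuncts and has an integer solution exactly in the unsafe formats.*

*Proof.* Introduce variables for the codes of the inputs, the parameters and all intermediate results, both before and after applying $o$. Since $|o(Z)|\le|Z|$, the code $W$ of a parameter $w$ satisfies $|W|\le(|w|+1)T$. So all variables are bounded by $CH$ for a computable $C$.

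A relation $Z=r(Y/a(T))$ with $a(T)>0$ is a Boolean combination of inequalities of the required form. For ties to even, one extra variable expresses the parity of $Z$. Saturation is a linear case distinction. Wrap-around subtracts $2jH$ for one of finitely many $j$.

It remains to express the products $WX$. We claim that $W=\mu T+\nu$ for a pair $(\mu,\nu)$ from a finite computable subset of $\mathbb Q^2$. Let $w=p/q$ with $q>0$. Then $r(wT)=wT+\delta/q$ for an integer $|\delta|<q$, which settles the case without overflow. If quantising $w$ overflows, then $H/T\le|w|+1$, so $H/T$ is one of finitely many integers. In that case $W$ is $H-1$, $-H$, or $r(wT)-2jH$ with $|j|\le|w|+1$, which proves the claim.

We take a disjunction over the pairs $(\mu,\nu)$, assert $W=\mu T+\nu$, replace $WX$ by $(\mu T+\nu)X$, and clear denominators. ∎

*Proof (of Theorem 8).* (1) For $b\le cf$, write $H=RT^q$, where $1\le q<c$ and $R<T$ is a power of two. Treat each $q$ separately. Substitute $X_i=\sum_{j\le q}X_{ij}T^j$ into $\varphi$, with new variables satisfying $|X_{ij}|\le CT$. Every integer of absolute value at most $CH$ has such a representation. Each inequality becomes
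$$\sum_{j=0}^m\ell_jT^j\ge0,$$
where the $\ell_j$ are integer affine forms in $R$ and the new variables. Moreover, $|\ell_j|\le C'T$ for a computable $C'$.

Define carries by $\gamma_0=0$ and $\gamma_{j+1}=\lfloor(\ell_j+\gamma_j)/T\rfloor$. The sum differs from $\gamma_{m+1}T^{m+1}$ by a number in $[0,T^{m+1})$, so the inequality holds if and only if $\gamma_{m+1}\ge0$. By induction, $|\gamma_j|\le2C'+2$, so there are finitely many possible sequences of carries. For each fixed sequence, the defining constraints
$$\gamma_{j+1}T\le\ell_j+\gamma_j<(\gamma_{j+1}+1)T$$
are linear in all variables, including $T$.

Unsafety is thus a Presburger formula in $T$ and $R$, and so is safety. The formats correspond to the powers of two $R<T$ with $T\ge32$, and with $R\ge16$ if $q=1$. Büchi's theorem decides both problems.

(2) For a dyadic instance, compute $f_0$ such that all parameters are represented exactly whenever $f\ge f_0$ and $b-f\ge f_0$. We distinguish three kinds of format.

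- If $f\ge f_0$ and $b-f\ge f_0$, then multiplying $X$ by $w$ gives $o(r(wX))$. The construction of Lemma 10 then yields a formula that is linear in $T$, $H$ and the $X_i$.
- If $f<f_0$, then $T$ is one of finitely many constants, and $\varphi$ is linear for each.
- If $f\ge f_0$ and $b-f<f_0$, then part (1) applies with $q=1$ and $H=RT$ for one of finitely many constants $R$.

Together, these cases give one Presburger formula in $T,H$ that describes unsafety in all formats.

Take a deterministic automaton for this formula, with $m$ states. Read from the least significant bit, the pair $(T,H)$ is the word
$$(0,0)^f\,(1,0)\,(0,0)^{b-f-2}\,(0,1).$$
Removing a loop from either run of zeros preserves the final state, and hence both safety and unsafety.

Start from any format with $b\le f^2$. Remove loops of length at most $m$ from the second run until $5\le b-f\le m+5$. This keeps $b\le f^2$. If $f>2m+5$, also remove such loops from the first run until $m+5<f\le2m+5$. Then $b\le2f\le f^2$.

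It therefore suffices to test the finitely many formats with $f\le2m+5$ and $b\le f^2$. ∎
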